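# AN ELEMENTARY PROOF OF $O(N^{1/2})$ CONVERGENCE IN THE FINITE STATE SEQUENCE COMPOUND DECISION PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vardeman (1975) proved that two procedures for the finite state restricted risk component sequence compound problem have total risk exceeding the appropriate envelope by at most $O(N^{1/2})$. One uses artificial randomization. The other, the natural procedure, was treated for two states by means of a rate of convergence in the multivariate central limit theorem. We derive both results from the defining inequality of a Bayes response. For the natural procedure, normal approximation is replaced by the symmetry of a sum in its identically distributed terms. The argument applies to any finite number of states and any closed bounded risk set, and it needs only second moments. For the randomized procedure, one telescoping sum gives the original bound with smaller constants.

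## 0. INTRODUCTION

In the compound problem of Robbins (1951), one faces $N$ decision problems of the same form and tries to do nearly as well as the best single rule for the empirical distribution of their states. Hannan (1957) showed that this is possible when the problems arrive in sequence, by playing Bayes against a random perturbation of the past. For statistical components with finitely many states and acts, Van Ryzin (1966) showed that the error in estimating the past can serve as the perturbation.

Vardeman (1975) allowed a general bounded risk set and the $k$-extended standards of Johns (1967) and Gilliland and Hannan (1969). His main result, the $O(N^{1/2})$ rate, has two parts. His Theorem 1 concerns a randomized procedure; see also Vardeman (1982). His Theorems 2 and 3, the harder part, concern the nonrandomized natural procedure for two states. Their proofs use the Bhattacharya–Mirahmedov theorem, two lemmas on normal measures, and the planar geometry of the Bayes response, with a separate argument for each of two covariance hypotheses. Vardeman (1980), which we have not been able to consult, also concerns the two state problem.

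Kalai and Vempala (2005) simplified Hannan's analysis. Related treatments are those of Hutter and Poland (2005) and Abernethy, Lee, Sinha and Tewari (2014). Devroye, Lugosi and Neu (2013) analyzed perturbation by binomial and normal random walks. These arguments use the explicit form of the perturbing distribution, so they do not cover the natural procedure, whose estimation error may have any nondegenerate law.

We prove all three of Vardeman's theorems. The problem is described in §1. In §2 we prove his Theorem 1. The ideas there are those of Hannan and of Kalai and Vempala, and we claim no simplification of the latter's argument. We fit it to lagged estimates, which removes the change of scale and the summation by parts from Vardeman's proof and halves one constant.

The new argument is in §3. One short lemma replaces the limit theorem, the normal calculations and the geometry, and both covariance hypotheses are handled together. The lemma pairs a centered sum with a bounded monotone map, a device taken from the concentration inequalities of Stein's method (Chen and Shao (2001), Chen and Fang (2011)). What we add is to take the Bayes response as that map and to compare it at three points. The appendix checks that our constant depends on the same quantities as Vardeman's.

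Juxtaposition of two vectors denotes their inner product. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $a^+$ for $\max(a,0)$. Empty sums are zero.

## 1. THE $k$-EXTENDED SEQUENCE COMPOUND PROBLEM

### 1.1. The component problem and its Bayes response.

The states are $\theta\in\Theta=\{1,\dots,m\}$, each identified with the corresponding basis vector of $R^m$. To each state belongs a probability $P_\theta$ on a measurable space $\mathfrak X$. The risk set $S\subset[0,B]^m$ is nonempty and closed, and $\theta s$ is the risk of $s\in S$ in state $\theta$.

For $w\in R^m$ put $\Psi(w)=\min_{s\in S}ws$. Let $\sigma$ be any Borel map into $S$ with $w\sigma(w)=\Psi(w)$. Since $\Psi(w)\le w\sigma(w+x)$ and $\Psi(w+x)\le(w+x)\sigma(w)$,

$$x\,\sigma(w+x)\ \le\ \Psi(w+x)-\Psi(w)\ \le\ x\,\sigma(w)\qquad\text{for all }w,x. \tag{1}$$

For an integrable random vector $U$, the inequality $\Psi(U)\le U\sigma(EU)$ gives

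$$E\Psi(U)\le\Psi(EU). \tag{2}$$

### 1.2. The extended envelope.

Fix $k\ge1$ and arbitrary states $\theta_{2-k},\dots,\theta_N$. The observations $X_{2-k},\dots,X_N$ are independent, and $X_\alpha$ has distribution $P_{\theta_\alpha}$. At stage $\alpha\ge 1$ a procedure selects $s_\alpha\in S$ using the observations before $X_\alpha$. Its total risk is $\sum_1^N E\,\theta_\alpha s_\alpha$.

Let $S^*$ be a nonempty class of measurable maps from $\mathfrak X^{k-1}$ to $S$. Each $s^*\in S^*$ has a risk vector in $[0,B]^{m^k}$, whose $(i_1,\dots,i_k)$ coordinate is

$$\int s^*_{i_k}\,d(P_{i_1}\times\dots\times P_{i_{k-1}}).$$

As in Vardeman (1975), the set $\tilde S$ of these vectors is taken to be closed. Define $\Psi^k$ and $\tilde\sigma$ from $\tilde S$ as $\Psi$ and $\sigma$ were defined from $S$, so that they too satisfy (1) and (2). Let $s^*(v,\cdot)$ be a member of $S^*$ with risk vector $\tilde\sigma(v)$.

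Write $e_\alpha$ for the basis vector of $R^{m^k}$ indexed by $(\theta_{\alpha-k+1},\dots,\theta_\alpha)$, and put $G^k_N=\sum_1^Ne_\alpha$. The $k$-extended envelope is $\Psi^k(G_N^k)$. For $k=1$ we take $\tilde S=S$.

### 1.3. Estimates of the empirical distributions.

Let $\tilde t:\mathfrak X^k\to R^{m^k}$ be measurable, and put $\tilde t_\alpha=\tilde t(X_{\alpha-k+1},\dots,X_\alpha)$. We assume that, whatever the states,

$$E\tilde t_\alpha=e_\alpha\qquad\text{and}\qquad E\|\tilde t_\alpha\|_1^2\le\tau_k^2<\infty. \tag{3}$$

Put $\tilde T_\alpha=\sum_{j=1}^\alpha\tilde t_j$, so that $\tilde T_\alpha=0$ for $\alpha\le0$.

## 2. THE RISK OF THE PROCEDURE WITH ARTIFICIAL RANDOMIZATION

### 2.1. A lemma.

The following fact goes back to Hannan (1957).

**Lemma 1.** Let $Z$ be uniform on $[0,1]^d$, let $H>0$, and let $\varphi$ be a Borel function on $R^d$ with values in an interval of length $c$. Then for all $x,y\in R^d$,

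$$E\varphi(x+HZ)-E\varphi(y+HZ)\le c\,\|x-y\|_1/H.$$

*Proof.* The two expectations are averages over congruent cubes, whose common part cancels. The remaining parts have equal volume. Each is at most the fraction $\sum_i|x_i-y_i|/H$ of its cube, as one sees by considering the coordinates separately. ∎

### 2.2. The procedure.

Let $0<H_1\le H_2\le\cdots$, and put $H_\alpha=0$ for $\alpha\le0$. Let $Z$ be uniform on $[0,1]^{m^k}$ and independent of the observations. The procedure is

$$\hat s_\alpha=s^*\big(\tilde T_{\alpha-k}+H_{\alpha-k}Z,\ (X_{\alpha-k+1},\dots,X_{\alpha-1})\big).$$

As in Vardeman's theorem, $E\theta_\alpha\hat s_\alpha$ is an iterated integral in which $(X_{\alpha-k+1},\dots,X_{\alpha-1})$ is integrated first. The first argument of $s^*$ is independent of $(X_{\alpha-k+1},\dots,X_\alpha)$, so

$$E\theta_\alpha\hat s_\alpha=E\,e_\alpha\tilde\sigma(\tilde T_{\alpha-k}+H_{\alpha-k}Z)=E\,\tilde t_\alpha\tilde\sigma(\tilde T_{\alpha-k}+H_{\alpha-k}Z). \tag{4}$$

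### 2.3. The bound.

**Theorem 1.** For every sequence of states,

$$\sum_{\alpha=1}^N E\theta_\alpha\hat s_\alpha\le\Psi^k(G_N^k)+\tfrac12BH_{N-k}\,m^k+Bk\tau_k\Big(1+\tau_k\sum_{\alpha=1}^{N-k}\frac1{H_\alpha}\Big).$$

Vardeman's Theorem 1 is the weaker bound with $N$ in place of $N-k$ and $2\tau_k$ in place of the inner $\tau_k$.

*Proof.* Put $U_\alpha=\tilde T_\alpha+H_{\alpha-k}Z$, so that $U_0=0$. Given the observations, the values of $\tilde t_\alpha\tilde\sigma(\cdot)$ lie in an interval of length $B\|\tilde t_\alpha\|_1$. Hence (4) gives

$$E\theta_\alpha\hat s_\alpha\le E\,\tilde t_\alpha\tilde\sigma(U_\alpha)+\begin{cases}B\tau_k,&\alpha\le k,\\ Bk\tau_k^2/H_{\alpha-k},&\alpha>k.\end{cases} \tag{5}$$

The second case uses Lemma 1 and the bound $E\|\tilde t_\alpha\|_1\|\tilde T_\alpha-\tilde T_{\alpha-k}\|_1\le k\tau_k^2$, which follows from (3) and the Schwarz inequality.

Coordinatewise, $U_\alpha-U_{\alpha-1}\ge\tilde t_\alpha$ and $\tilde\sigma\ge0$. So (1) gives $\tilde t_\alpha\tilde\sigma(U_\alpha)\le\Psi^k(U_\alpha)-\Psi^k(U_{\alpha-1})$. Summing,

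$$\sum_1^N E\,\tilde t_\alpha\tilde\sigma(U_\alpha)\le E\Psi^k(U_N)\le (EU_N)\,\tilde\sigma(G^k_N)\le\Psi^k(G_N^k)+\tfrac12BH_{N-k}\,m^k.$$

With (5), this proves the theorem. ∎

**Corollary 1.** If $H_\alpha=\alpha^{1/2}$, the total risk is at most

$$\Psi^k(G^k_N)+Bk\tau_k+B\big(\tfrac12m^k+2k\tau_k^2\big)N^{1/2}.$$

## 3. $O(N^{1/2})$ CONVERGENCE FOR THE NATURAL PROCEDURE WITH ANY FINITE NUMBER OF STATES

### 3.1. Assumptions and the natural procedure.

Now let $k=1$ and $m\ge2$, and write $E_\theta$ for integration with respect to $P_\theta$. Let $t:\mathfrak X\to R^m$ have mean $\theta$ and finite covariance matrix $V_\theta$ under each $P_\theta$. We assume one of the following, which are Vardeman's hypotheses (25) and (26).

(a) Every $V_\theta$ is nonsingular.

(b) The coordinates of $t$ sum to 1, and every $V_\theta$ has rank $m-1$.

Under (a) let $L=R^m$. Under (b) let $L$ be the subspace of vectors whose coordinates sum to 0. In both cases every $V_\theta$ is positive definite on $L$, and $t-g\in L$ for every probability vector $g$. Write $\|u\|_L$ for the length of the orthogonal projection of $u$ onto $L$. Put

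$$b=Bm^{1/2},\qquad \rho^2=\max_\theta\operatorname{tr}V_\theta,\qquad \delta=\min_\theta\ \min_{u\in L,\ \|u\|=1}E_\theta\big((t-\theta)u\big)^+.$$

The number $b$ bounds both $\|s\|$ and $\|s-s'\|$ for $s,s'\in S$. Each variable $(t-\theta)u$ in the definition of $\delta$ has mean zero and positive variance. Hence $\delta>0$, by continuity and compactness. Since $t-\theta\in L$,

$$E_\theta\big((t-\theta)u\big)^+\ge\delta\|u\|_L\qquad\text{for all }u\in R^m. \tag{6}$$

Write $t_\alpha=t(X_\alpha)$, $T_\alpha=\sum_1^\alpha t_\beta$ and $G_\alpha=\sum_1^\alpha\theta_\beta$. The natural procedure is $s_\alpha=\sigma(T_{\alpha-1})$. The quantity bounded in Vardeman's Theorems 2 and 3 is

$$A=\sum_{\alpha=1}^N E\,t_\alpha\big(\sigma(T_{\alpha-1})-\sigma(T_\alpha)\big).$$

It controls the risk, because independence, (1) and (2) give in turn

$$\sum_1^NE\theta_\alpha s_\alpha=A+\sum_1^NE\,t_\alpha\sigma(T_\alpha)\le A+E\Psi(T_N)\le A+\Psi(G_N). \tag{7}$$

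### 3.2. A lemma.

By symmetry, one more term in a long sum can be only weakly correlated with the Bayes response to that sum. The next lemma turns this into a bound on the variation of the mean response.

**Lemma 2.** Let $\xi_1,\dots,\xi_n$ be independent and identically distributed in $R^m$, with $E\xi_1=0$ and $E\|\xi_1\|^2\le\rho^2$. Let $Y$ be a random vector independent of them. Put $W=Y+\xi_1+\dots+\xi_n$ and $f(x)=E\sigma(W+x)$. Then for all $x,y\in R^m$, the vector $u=f(x)-f(y)$ satisfies

$$E(\xi_1u)^+\le(y-x)u+b\rho\,n^{-1/2}.$$

*Proof.* By absorbing $x$ into $Y$ we may suppose that $x=0$. Put $q(z)=z\big(f(0)-f(z)\big)$. By (1), $q\ge0$, and in particular $yu=q(y)\ge0$.

Apply the left half of (1) to the step from $W$ to $W+z$. Apply the right half to the steps from $W$ to $W+y$ and from $W+y$ to $W+z$. This gives

$$z\,\sigma(W+z)\le\Psi(W+z)-\Psi(W)\le y\,\sigma(W)+(z-y)\,\sigma(W+y).$$

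Taking expectations and rearranging, $zu\le yu+q(z)$. The right side is nonnegative, so

$$(zu)^+\le yu+q(z)\qquad\text{for all }z. \tag{8}$$

Let $\xi_0$ be a copy of $\xi_1$ independent of everything else. It has mean zero, and $W+\xi_0$ is symmetric in $\xi_0,\dots,\xi_n$. Therefore

$$Eq(\xi_0)=-E\,\xi_0\,\sigma(W+\xi_0)=-E\,\frac{\xi_0+\dots+\xi_n}{n+1}\,\sigma(W+\xi_0)\le\frac{b\rho}{(n+1)^{1/2}},$$

by the Schwarz inequality. Now put $z=\xi_0$ in (8) and take expectations. ∎

### 3.3. The $O(N^{1/2})$ rate.

**Theorem 2.** Under (a) or (b), for every $N$ and every sequence of states, $A\le\mathcal KN^{1/2}$, where

$$\mathcal K=b(1+\rho)+2Bm\rho\,\kappa,\qquad \kappa=\big(1+2\delta^{-1}(\rho^2+2)^{1/2}\big)^2.$$

Consequently the natural procedure has total risk at most $\Psi(G_N)+\mathcal KN^{1/2}$.

*Proof.* Fix $1\le\alpha<N$, and put

$$f(x)=E\sigma(T_\alpha+x),\qquad g=G_\alpha/\alpha,\qquad\varepsilon=b\rho\,(m/\alpha)^{1/2}.$$

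Some state $\theta$ occurs $n\ge\alpha/m$ times among $\theta_1,\dots,\theta_\alpha$. Apply Lemma 2 to $W=T_\alpha$, taking as the $\xi$'s the $n$ corresponding vectors $t_\beta-\theta$. With (6), this gives

$$\delta\,\|f(x)-f(y)\|_L\le(y-x)\big(f(x)-f(y)\big)+\varepsilon\qquad\text{for all }x,y. \tag{9}$$

Also $T_\alpha\big(\sigma(T_\alpha)-\sigma(T_\alpha+y)\big)\le0$ and $E\|G_\alpha-T_\alpha\|\le\rho\alpha^{1/2}$. Hence, for all $y$,

$$g\big(f(0)-f(y)\big)\le\frac1\alpha E\,(G_\alpha-T_\alpha)\big(\sigma(T_\alpha)-\sigma(T_\alpha+y)\big)\le\varepsilon. \tag{10}$$

Now fix $y\in g+L$ and put $r=\|y-g\|$. Move from $0$ to $g$ in one step, and then from $g$ to $y$ in $\lceil2r/\delta\rceil$ equal steps. Each step changes $f$ by at most $2\varepsilon/\delta$ in $\|\cdot\|_L$. For the first step this follows from (9) and (10). Every later step is a vector in $L$ of length at most $\delta/2$, so the inner product in (9) is at most half the left side of (9), and the same bound follows.

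There are at most $2+2r/\delta$ steps. Writing $y=g+(y-g)$ and using (10) again,

$$y\big(f(0)-f(y)\big)\le\varepsilon+r\Big(2+\frac{2r}\delta\Big)\frac{2\varepsilon}\delta=\varepsilon\Big(1+\frac{2r}{\delta}\Big)^2. \tag{11}$$

The vector $t_{\alpha+1}$ lies in $g+L$ and is independent of $T_\alpha$. Moreover,

$$E\|t_{\alpha+1}-g\|^2\le\rho^2+\|\theta_{\alpha+1}-g\|^2\le\rho^2+2.$$

Putting $y=t_{\alpha+1}$ in (11) and taking expectations therefore gives

$$E\,t_{\alpha+1}\big(\sigma(T_\alpha)-\sigma(T_{\alpha+1})\big)\le\kappa\varepsilon=Bm\rho\,\kappa\,\alpha^{-1/2}.$$

The first summand of $A$ is at most $bE\|t_1\|\le b(1+\rho)$, and $\sum_{\alpha<N}\alpha^{-1/2}\le2N^{1/2}$. Thus $A\le\mathcal KN^{1/2}$, and (7) gives the bound on the risk. ∎

**Corollary 2.** Suppose also that, for each $\theta$, every coordinate of $t-\theta$ has third absolute moment at most $\gamma$ under $P_\theta$. Then $A\le\mathcal K'N^{1/2}$, where $\mathcal K'$ depends only on $m$, $B$, $\{V_\theta\}$ and $\gamma$.

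*Proof.* In $\mathcal K$, replace $\delta$ by the lower bound of Lemma A1. ∎

Vardeman's Theorems 2 and 3 are cases (a) and (b) of Corollary 2 when $m=2$ and $S$ is the lower boundary of a convex subset of $[0,B]^2$.

## APPENDIX

### A.1. A lower bound for $\delta$.

**Lemma A1.** Let $\lambda$ be the smallest positive eigenvalue of any $V_\theta$. Under the hypotheses of Corollary 2, $\delta\ge\lambda^2/(2m^{3/2}\gamma)$.

*Proof.* For a unit vector $u\in L$ put $\eta=(t-\theta)u$. Then $E_\theta\eta=0$ and $E_\theta\eta^2\ge\lambda$. Since $\|x\|^3\le m^{1/2}\sum_i|x_i|^3$, we also have $E_\theta|\eta|^3\le m^{3/2}\gamma$. By the Schwarz inequality,

$$\lambda^2\le(E_\theta\eta^2)^2\le E_\theta|\eta|\;E_\theta|\eta|^3\le 2m^{3/2}\gamma\,E_\theta\eta^+.\qquad ∎$$
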